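# A short proof of the convergence rates of the DIGIT and FPOET covariance estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qiao and Wang (2023) proposed two factor-guided estimators, DIGIT and FPOET, of the covariance matrix function of a high-dimensional functional time series, and derived their rates by two separate arguments. We give one short proof for both. Each estimator rests on a truncated singular value decomposition of the sample covariance, so a single projection identity controls the fitted and residual covariances. Loadings and factors never have to be estimated. The proof needs neither distinct eigenvalues nor a stability measure, and it includes the concentration bounds it uses. The original statements need three qualifications, concerning the growth of $\log p$, the norm in a nondegeneracy condition, and the joint law of factors and errors. We show by counterexamples that each is needed, and we obtain the sharp rate in the range of $p$ where the original rate fails.

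## 1 Introduction

Panels of curves, such as the intraday returns of many stocks, are often driven by a few common sources of variation. Let $y_t=(y_{t1},\dots,y_{tp})^{\rm T}$, $t=1,\dots,n$, be a centered stationary series of curves on a compact interval $\mathcal U$. Li, Qiao and Wang (2023), henceforth LQW, estimate its covariance matrix function $\Sigma_y$ under two functional factor models (FFMs) of the form $y_t=\chi_t+\varepsilon_t$:

$$\chi_t(\cdot)=Bf_t(\cdot),\tag{1}$$

$$\chi_t(\cdot)=Q(\cdot)\gamma_t.\tag{2}$$

The loadings $B$ and $Q(\cdot)$ are $p\times r$, with $r$ fixed and known, and the error covariance $\Sigma_\varepsilon$ is approximately sparse. Their estimators, DIGIT for (1) and FPOET for (2), extend the POET method of Fan, Liao and Mincheva (2013). Their main result, Theorems 4 and 5 with the FPOET counterparts 4′ and 5′, gives the rate for $\Sigma_\varepsilon$ in the functional matrix $\ell_1$ norm and for $\Sigma_y$ in the functional elementwise $\ell_\infty$ norm.

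The only proof we know is that of LQW, which first establishes rates for loadings and factors. For DIGIT it applies the $\ell_\infty$ eigenvector bound of Fan, Wang and Zhong (2018) to a quadratic function of the sample covariance. For FPOET it uses the four-term expansion of Bai (2003) and a random rotation matrix. Both branches import concentration inequalities from Fang, Guo and Qiao (2022).

Shorter arguments are known for scalar data. Fan, Liu and Wang (2018) reduce POET to three conditions, on a pilot covariance, its eigenvalues and its eigenvectors. Bai and Ng (2020) simplify the analysis of estimated factors. Cape, Tang and Priebe (2019) bound singular vectors row by row through a Procrustes decomposition. We borrow the separation of algebra from probability from the first of these papers, and our Lemma A.1 is a projection form of the decomposition in the last.

Our contribution has three parts. First, we observe that DIGIT and FPOET truncate the singular value decompositions of two arrangements of the same kernel, so one argument treats both. Second, we work only with projections, in a norm that makes them bounded multipliers for the elementwise norm. This removes rotations, individual eigenvectors and factor estimates. Third, we bound the data-driven thresholds directly, which reveals the range of $p$ in which the rates of LQW hold. Beyond textbook facts, we use only Weyl's inequality and Gaussian concentration.

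Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the whole proof, and Appendix B the counterexamples.

We write $\mathbb H=L_2(\mathcal U)$ and $\mathbb S=\mathbb H\otimes\mathbb H$, and identify kernels with operators. Matrices act on $\mathbb H^p$ pointwise, and $J_i$ extracts the $i$-th coordinate. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$, and $\sigma_r(\cdot)$ is the $r$-th singular value. For a kernel $K=(K_{ij})_{p\times p}$, put
$$\|K\|_{\mathcal S,\max}=\max_{i,j}\|K_{ij}\|_{\mathcal S},\qquad \|K\|_{\mathcal S,1}=\max_j\sum_i\|K_{ij}\|_{\mathcal S}.$$
For a random element $Z$, put $|Z|_m=(\mathbb E\|Z\|^m)^{1/m}$. Positive constants $c,C$ do not depend on $(n,p)$ and may change between lines. Finally,
$$\omega=\sqrt{\log p/n}+1/\sqrt p,\qquad \kappa=1+\log p/\sqrt n .$$

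## 2 Methodology

Both methods build an orthogonal projection $\hat P$ from the sample covariance $\hat\Sigma=n^{-1}\sum_t y_t\otimes y_t$.

### 2.1 FFM with functional factors

Under (1), DIGIT takes $\hat P=p^{-1}\hat B\hat B^{\rm T}$, where the columns of $p^{-1/2}\hat B$ are $r$ leading orthonormal eigenvectors of $\iint\hat\Sigma(u,v)\hat\Sigma(u,v)^{\rm T}\,du\,dv$. Its target is $P=p^{-1}BB^{\rm T}$.

For a kernel $K$, define $K^\flat:\mathbb S^p\to\mathbb R^p$ by $(K^\flat Z)_i=\sum_j\langle K_{ij},Z_j\rangle$. Then
$$K^\flat(K^\flat)^*=\iint K(u,v)K(u,v)^{\rm T}\,du\,dv,\qquad \|J_iK^\flat\|_{\mathcal S}=\|J_iK\|_{\mathcal S}.\tag{3}$$
Hence $\hat P$ projects onto $r$ leading left singular vectors of $\hat\Sigma^\flat$.

### 2.2 FFM with functional loadings

Under (2), FPOET takes the projection $\hat P$ onto $r$ leading eigenfunctions of $\hat\Sigma$. Its target is $P=Q(Q^*Q)^{-1}Q^*$, where $Q$ is viewed as a map $\mathbb R^r\to\mathbb H^p$. In this model we set $K^\flat=K$. Then $\hat P$ again projects onto $r$ leading left singular vectors of $\hat\Sigma^\flat$, and the second identity in (3) is trivial.

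### 2.3 Adaptive functional thresholding

In either model, the residuals are $\hat\varepsilon_t=(I-\hat P)y_t$, with sample covariance $\hat R=(I-\hat P)\hat\Sigma(I-\hat P)$. The weights $\hat w_{ij}\ge0$, denoted $\|\hat\Theta_{ij}^{1/2}\|_{\mathcal S}$ in LQW, are given by
$$\hat w_{ij}^2=\frac1n\sum_t\|\hat\varepsilon_{ti}\otimes\hat\varepsilon_{tj}-\hat R_{ij}\|_{\mathcal S}^2=\frac1n\sum_t\|\hat\varepsilon_{ti}\|^2\|\hat\varepsilon_{tj}\|^2-\|\hat R_{ij}\|_{\mathcal S}^2.\tag{4}$$
With $\lambda=\dot C\omega$ for a constant $\dot C>0$, the estimators of $\Sigma_\varepsilon$ and $\Sigma_y$ are
$$\hat R^{\mathcal A}_{ij}=\hat w_{ij}\,s_\lambda(\hat R_{ij}/\hat w_{ij}),\qquad \hat\Sigma_y=\hat P\hat\Sigma\hat P+\hat R^{\mathcal A}.$$
We leave $\hat R_{ij}$ unchanged if $\hat w_{ij}=0$. The map $s_\lambda:\mathbb S\to\mathbb S$ is any thresholding rule in the class of Fang, Guo and Qiao (2024). We use three properties of that class:
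$$\|s_\lambda(Z)\|_{\mathcal S}\le C\|Z\|_{\mathcal S},\qquad s_\lambda(Z)=0\ \text{ if }\|Z\|_{\mathcal S}\le\lambda,\qquad \|s_\lambda(Z)-Z\|_{\mathcal S}\le\lambda.\tag{5}$$
For $q\in[0,1)$, with $v_i=\mathbb E\|\varepsilon_{ti}\|^2$ and $0^0=0$, sparsity is measured by
$$s_p=\max_i\sum_j(v_iv_j)^{(1-q)/2}\|\Sigma_{\varepsilon,ij}\|_{\mathcal S}^q.$$

## 3 Theory

### 3.1 Assumptions

Only the first assumption depends on the model. Under (2), a reference to Assumption 1 means Assumption 1′.

**Assumption 1.** In model (1), $p^{-1}B^{\rm T}B=I_r$, the entries of $B$ are bounded by $C$, $\iint\Sigma_f(u,v)\Sigma_f(u,v)^{\rm T}\,du\,dv\succeq cI_r$, and $\mathbb E\|p^{-1/2}B^{\rm T}\varepsilon_t\|^2\le C$.

**Assumption 1′.** In model (2), $\operatorname{Cov}(\gamma_t)=I_r$, $Q^*Q\succeq cpI_r$, and the rows of $Q$ satisfy $\|q_i\|\le C$.

**Assumption 2.** The factors and errors are centered and weakly stationary, $\mathbb E(\chi_t\otimes\varepsilon_t)=0$, and $\|\Sigma_\varepsilon\|_{\mathcal L}\le C$.

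**Assumption 3.** There are independent random elements $X_s$, $s\in\mathbb Z$, and numbers $a_l\ge0$ with $\sum_la_l\le C$, such that each coordinate of the factors and of the errors has the form
$$\sum_{l\ge0}g_l(X_{t-l}),\qquad |g_l(X_s)|_m\le a_l\sqrt m\quad\text{for all }l,s\text{ and }m\ge1.\tag{6}$$
The maps $g_l$ may depend on the coordinate.

**Assumption 4.** $n,p\to\infty$ and $\log p=o(n)$.

**Assumption 5.** The functions $\Theta_{ij}(u,v)=\operatorname{Var}\{\varepsilon_{ti}(u)\varepsilon_{tj}(v)\}$ satisfy $\iint\Theta_{ij}\ge c$ for all $i,j,t$.

Assumptions 1, 1′, 2 and 4 follow from those of LQW. We drop their conditions on distinct eigenvalues, on stability measures and on fourth moments of $\langle\varepsilon_t,\varepsilon_{t'}\rangle$, as well as $\log n=o(p)$.

**Remark 3.1.** Assumption 3 covers the sub-Gaussian functional linear processes of LQW. These have the form $\sum_lA_l(x_{t-l})$, where
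$$\sum_l\max_i\sum_j\|A_{l,ij}\|_{\mathcal S}\le C,\qquad \mathbb Ee^{\langle h,x_{tj}\rangle}\le e^{\alpha^2\langle h,\Sigma_0h\rangle/2}\quad(h\in\mathbb H).$$
Here $\alpha^2\operatorname{tr}\Sigma_0$ is bounded, as in the concentration theorem they invoke. For an orthonormal basis $(e_k)$ and $m\ge2$, Minkowski's inequality gives
$$|x_{tj}|_m^2\le\sum_k|\langle e_k,x_{tj}\rangle|_m^2\le Cm\alpha^2\operatorname{tr}\Sigma_0 .$$
So (6) holds with $a_l$ proportional to $\max_i\sum_j\|A_{l,ij}\|_{\mathcal S}$, summed over the two processes. We take $X_t$ to collect the time-$t$ innovations of both. LQW leave their joint independence over time unstated. Without it the theorem is false (Example B.3).

**Remark 3.2.** Assumption 5 bounds $\|\Theta_{ij}^{1/2}\|_{\mathcal S}$ from below. This is the quantity that $\hat w_{ij}$ estimates and that the proof in LQW needs. Their printed condition bounds $\|\Theta_{ij}\|_{\mathcal S}$ instead. It implies ours when the $\Theta_{ij}$ are uniformly bounded, since $\|\Theta_{ij}\|_{\mathcal S}^2\le\sup\Theta_{ij}\iint\Theta_{ij}$. By itself it does not suffice (Example B.2).

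### 3.2 Convergence of estimated projections

For an operator $T$ on $\mathbb H^p$, define
$$\mu(T)=\sqrt p\,\max_i\|J_iT\|_{\mathcal L}.$$
For a matrix, $\|J_iT\|_{\mathcal L}$ is the Euclidean length of row $i$, whether $T$ acts on $\mathbb R^p$ or on $\mathbb H^p$. The following bound is deterministic.

**Proposition 1.** *Let Assumptions 1–3 hold, and put $\delta=\|\hat\Sigma-\Sigma_y\|_{\mathcal S,\max}+p^{-1/2}$. Then $\mu(P)\le C$, and whenever $\delta$ is below a sufficiently small constant,*
$$\mu(\hat P-P)+\|\hat P\hat\Sigma\hat P-\Sigma_\chi\|_{\mathcal S,\max}+\|\hat R-\Sigma_\varepsilon\|_{\mathcal S,\max}\le C\delta .$$

### 3.3 Convergence of estimated covariance matrix functions

**Theorem 1.** *Let Assumptions 1–4 hold, and use DIGIT under (1) or FPOET under (2).*

*(i) For every fixed $\dot C>0$, $\ \|\hat\Sigma_y-\Sigma_y\|_{\mathcal S,\max}=O_p(\kappa\omega)$.*

*(ii) If Assumption 5 also holds and $\dot C$ is a sufficiently large constant, then*
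$$\|\hat R^{\mathcal A}-\Sigma_\varepsilon\|_{\mathcal S,1}=O_p\{(\kappa\omega)^{1-q}s_p\}.$$

LQW state their rates through $\varpi=\mathcal M_\varepsilon\sqrt{\log p/n}+1/\sqrt p$. The stability measure $\mathcal M_\varepsilon$ is $2\pi$ times the essential supremum of the Rayleigh quotients of the error spectral density relative to $\Sigma_\varepsilon$. The spectral density integrates to $\Sigma_\varepsilon$, so $\mathcal M_\varepsilon\ge1$.

**Corollary 1.** *(i) If $\log p=O(\mathcal M_\varepsilon\sqrt n)$, Theorem 1 gives the rates $\varpi$ and $\varpi^{1-q}s_p$ of Theorems 4, 4′, 5 and 5′ of LQW.*

*(ii) If each $\hat w_{ij}$ is replaced by $\min(\hat w_{ij},K)$ for a fixed $K>0$, Theorem 1 holds with $1$ in place of $\kappa$, throughout the range $\log p=o(n)$.*

**Remark 3.3.** LQW claim the rates in part (i) whenever $\mathcal M_\varepsilon^2\log p=o(n/\log n)$ and $\log n=o(p)$. That claim is false once $\log p/(\mathcal M_\varepsilon\sqrt n)\to\infty$, because a single large observation can inflate a weight. Example B.1 shows this, and also that the factor $\kappa$ is sharp. Thus part (i) recovers their rates in the whole range where those rates are valid, and part (ii) repairs the estimator outside it.

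## 4 Discussions

Proposition 1 uses only that $\hat\Sigma$ is a nonnegative definite kernel. It therefore applies to any such pilot estimator with an elementwise error bound.

Rates for loadings and factors, where LQW begin, can be read off afterwards. Under (1), put $H=p^{-1}B^{\rm T}\hat B$. Then
$$\hat B-BH=(\hat P-P)\hat B,\qquad I_r-H^{\rm T}H=p^{-1}\hat B^{\rm T}(\hat P-P)\hat B .$$
So $H$ is within $\|\hat P-P\|_{\mathcal L}\le\mu(\hat P-P)$ of its orthogonal polar factor $U^{\rm T}$, and every entry of $\hat B-BU^{\rm T}$ is $O_p(\omega)$. We do not revisit the results of LQW on the number of factors, model selection or inverse covariances.

# Appendix

## A Proofs of the results in Section 3

### A.1 Technical lemmas

The first lemma is the projection form of the decomposition of Cape, Tang and Priebe (2019, Theorem 3.1) for a signal of rank $r$.

**Lemma A.1.** *Let $A=L+\Delta$, where $L$ and $\Delta$ are Hilbert–Schmidt operators between two Hilbert spaces and $\sigma_r(A)>0$. Let $P$ be an orthogonal projection of rank $r$ with $PL=L$. Let $\hat P$ project onto $r$ leading left singular vectors of $A$. Then, for every bounded operator $J$,*
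$$\|J(\hat P-P)\|_{\mathcal L}\le\frac{\|J\Delta\|_{\mathcal S}+2\|JP\|_{\mathcal L}\|\Delta\|_{\mathcal S}}{\sigma_r(A)}.$$

*Proof.* Inverting the $r$ leading singular values gives $\hat P=AV$ with $\|V\|_{\mathcal L}=1/\sigma_r(A)$. Hence $(I-P)\hat P=(I-P)\Delta V$, and
$$\hat P-P=\Delta V-P\{\Delta V+P(I-\hat P)\}.$$
Both projections have rank $r$, so
$$\|P(I-\hat P)\|_{\mathcal S}^2=r-\operatorname{tr}(P\hat P)=\|(I-P)\hat P\|_{\mathcal S}^2\le\|\Delta V\|_{\mathcal S}^2 .$$
Apply $J$ to the first display and take norms. ∎

The second lemma is the martingale argument of Yurinskii (1976). For closely related inequalities, see Kontorovich (2014) and Maurer and Pontil (2021).

**Lemma A.2.** *Let $F$ be an integrable real function of independent elements $Y_1,Y_2,\dots$. Suppose that replacing $Y_k$ by an independent copy $Y_k'$ changes $F$ by at most $h_k(Y_k)+h_k(Y_k')$, where $|h_k(Y_k)|_j\le jc_k$ for all $j\ge1$. If $\max_kc_k\le b$ and $\sum_kc_k\le nb$, then*
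$$|F-\mathbb EF|_m\le8eb\sqrt{nm},\qquad 1\le m\le n.$$

*Proof.* The Doob martingale differences of $F$ satisfy $|D_k|\le h_k(Y_k)+\mathbb Eh_k(Y_k)$. Their conditional $j$-th absolute moments are therefore at most $(2jc_k)^j\le j!\,(2ec_k)^j$. Put $\nu=\sqrt{m/n}/(4eb)$, so that $2e\nu c_k\le1/2$. Summing the exponential series gives
$$\mathbb E(e^{\pm\nu D_k}\mid Y_1,\dots,Y_{k-1})\le\exp(8e^2\nu^2c_k^2).$$
Since $\sum_kc_k^2\le nb^2$, iteration and Fatou's lemma give $\mathbb Ee^{\nu|F-\mathbb EF|}\le2e^{m/2}$. The inequality $x^m\le(m/e)^me^x$ for $x\ge0$ now yields $\nu|F-\mathbb EF|_m\le2m$. ∎

**Lemma A.3.** *Let Assumptions 1–4 hold, and put $\zeta_{tij}=\min(\|\varepsilon_{ti}\|,\|\varepsilon_{tj}\|)$. With probability tending to one, for all $i$ and $j$,*

*(a) $\|\hat\Sigma_{ij}-\Sigma_{y,ij}\|_{\mathcal S}\le C\omega$;*

*(b) $|n^{-1}\sum_t(\zeta_{tij}-\mathbb E\zeta_{tij})|\le C\omega$;*

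*(c) $n^{-1}\sum_t\|y_{ti}\|^4\le C\kappa^2$.*

*Proof.* The loadings are bounded, so each $y_{ti}$ has the form (6) after the $a_l$ are multiplied by a constant. Take $m=4\lceil\log p\rceil$, which is at most $n$ for large $n$. A variable exceeds $e$ times its $L^m$ norm with probability at most $p^{-4}$. By a union bound, it suffices to prove each inequality in $L^m$. Write $g_l$ and $g'_l$ for the maps in (6) belonging to coordinates $i$ and $j$ of the process in question.

(a) Fix $l,l'$ and put $W_t=g_l(X_{t-l})\otimes g'_{l'}(X_{t-l'})$. Then $|W_t|_k\le2ka_la_{l'}$ for all $k\ge1$. If $l=l'$, the $W_t$ are independent. Otherwise they are independent within each of the two classes determined by the parity of $\lfloor t/|l-l'|\rfloor$.

For one class, let $F=\|\sum_t(W_t-\mathbb EW_t)\|_{\mathcal S}$. Orthogonality gives $\mathbb EF\le4a_la_{l'}\sqrt n$. Lemma A.2, with $h_t$ the norm and $b=2a_la_{l'}$, then gives $|F|_m\le Ca_la_{l'}\sqrt{nm}$. Summing over the classes and over $l,l'$ yields $|\hat\Sigma_{ij}-\Sigma_{y,ij}|_m\le C\sqrt{m/n}$.

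(b) Apply Lemma A.2 to $F=\sum_t\zeta_{tij}$ as a function of $X_n,X_{n-1},\dots$. The minimum of two norms is Lipschitz, so we may take
$$h_s(x)=\sum_{t=\max(1,s)}^n\{\|g_{t-s}(x)\|+\|g'_{t-s}(x)\|\},\qquad c_s=2\sum_{t=\max(1,s)}^na_{t-s},\qquad b=2\sum_la_l .$$

(c) Fix $l$. The variables $U_t=\|g_l(X_{t-l})\|$ are independent. Let $Z=(Z_1,\dots,Z_n)$ be standard Gaussian. Since $\mathbb EZ_t^{2k}\ge k!\ge(k/e)^k$,
$$\mathbb EU_t^{2k}\le(2ka_l^2)^k\le\mathbb E(3a_lZ_t)^{2k}.$$
Expanding $(\sum_tU_t^4)^{m/4}$ and comparing terms gives
$$\Big|\big(\textstyle\sum_tU_t^4\big)^{1/4}\Big|_m\le3a_l\,\big|\|Z\|_{\ell_4}\big|_m\le Ca_l(n^{1/4}+\sqrt m).$$
The last step uses $\mathbb E\|Z\|_{\ell_4}\le(3n)^{1/4}$ and Gaussian concentration: $|\psi(Z)-\mathbb E\psi(Z)|_m\le C\sqrt m$ for every $1$-Lipschitz $\psi$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). Summing over $l$ by Minkowski's inequality bounds $(n^{-1}\sum_t\|y_{ti}\|^4)^{1/4}$ in $L^m$ by $C(1+\sqrt m/n^{1/4})\le C\sqrt\kappa$. ∎

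### A.2 Proof of Proposition 1

In both models,
$$P\chi_t=\chi_t,\qquad \mu(P)\le C,\qquad \sigma_r(\Sigma_\chi^\flat)\ge cp,\qquad \mathbb E\|P\varepsilon_t\|^2\le C.\tag{A.1}$$
Under (1), this follows from Assumption 1 and $\Sigma_\chi^\flat(\Sigma_\chi^\flat)^*=pB(\iint\Sigma_f\Sigma_f^{\rm T})B^{\rm T}$. Under (2), it follows from $\Sigma_\chi=QQ^*$, $\|J_iP\|_{\mathcal L}\le\|q_i\|/\sqrt{cp}$ and $\operatorname{tr}(P\Sigma_\varepsilon)\le r\|\Sigma_\varepsilon\|_{\mathcal L}$. Assumption 3 bounds $v_i$, $\|\Sigma_\chi\|_{\mathcal S,\max}$ and $\|\Sigma_y\|_{\mathcal S,\max}$. Hence $\|\hat\Sigma\|_{\mathcal S,\max}\le C$ for $\delta\le1$.

Put $\Delta=\hat\Sigma-\Sigma_\chi=(\hat\Sigma-\Sigma_y)+\Sigma_\varepsilon$. We have
$$\|J_i\Sigma_\varepsilon\|_{\mathcal S}^2=\operatorname{tr}(J_i\Sigma_\varepsilon^2J_i^*)\le\|\Sigma_\varepsilon\|_{\mathcal L}\,v_i\le C,$$
and therefore
$$\|J_i\Delta\|_{\mathcal S}=\|\Delta J_i^*\|_{\mathcal S}\le C\sqrt p\,\delta,\qquad \|\Delta\|_{\mathcal S}\le Cp\,\delta.\tag{A.2}$$
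By (3) and Weyl's inequality, $\sigma_r(\hat\Sigma^\flat)\ge\sigma_r(\Sigma_\chi^\flat)-\|\Delta\|_{\mathcal S}\ge cp/2$ for small $\delta$. Lemma A.1, applied to $\hat\Sigma^\flat=\Sigma_\chi^\flat+\Delta^\flat$ with $J=J_i$, now gives $\mu(\hat P-P)\le C\delta$. In particular $\mu(\hat P)\le C$.

For any operator $T$ and kernel $K$, the identity $(TK)_{ij}=(J_iT)(KJ_j^*)$ shows that
$$\|TK\|_{\mathcal S,\max}\le\mu(T)\,p^{-1/2}\max_j\|KJ_j^*\|_{\mathcal S}\le\mu(T)\|K\|_{\mathcal S,\max}.\tag{A.3}$$
Now write
$$\begin{aligned}
D&:=\hat P\hat\Sigma-\Sigma_\chi=(\hat P-P)\hat\Sigma+P\Delta,\\
D_1&:=\hat P\hat\Sigma\hat P-\Sigma_\chi=\hat PD^*+(\hat P-P)\Sigma_\chi,\\
\hat R-\Sigma_\varepsilon&\;=(\hat\Sigma-\Sigma_y)-D-D^*+D_1 .
\end{aligned}$$
By (A.2) and (A.3), each line in turn has $\|\cdot\|_{\mathcal S,\max}$ norm at most $C\delta$. ∎

### A.3 Proof of Theorem 1

We work on the event of Lemma A.3. There $\delta\le C\omega\to0$, so Proposition 1 applies.

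(i) We have $\|\hat\varepsilon_{ti}\|\le\|y_{ti}\|+\mu(\hat P)p^{-1/2}\|y_t\|$ and $(p^{-1/2}\|y_t\|)^4\le p^{-1}\sum_j\|y_{tj}\|^4$. Lemma A.3(c) thus gives $n^{-1}\sum_t\|\hat\varepsilon_{ti}\|^4\le C\kappa^2$. By (4) and the Cauchy–Schwarz inequality, $\hat w_{ij}\le C\kappa$. The third property in (5) then gives
$$\|\hat R^{\mathcal A}_{ij}-\Sigma_{\varepsilon,ij}\|_{\mathcal S}\le\lambda\hat w_{ij}+\|\hat R_{ij}-\Sigma_{\varepsilon,ij}\|_{\mathcal S}\le C\kappa\omega.\tag{A.4}$$
Adding the bound on $\hat P\hat\Sigma\hat P-\Sigma_\chi$ proves (i).

(ii) We first bound the weights from below. Since $\varepsilon_t-\hat\varepsilon_t=(\hat P-P)y_t+P\varepsilon_t$, (A.1) gives
$$\max_i\|\hat\varepsilon_{ti}-\varepsilon_{ti}\|\le d_t:=Cp^{-1/2}(\omega\|y_t\|+\|P\varepsilon_t\|),\qquad \mathbb Ed_t\le C\omega.\tag{A.5}$$
Let $N=\max(\|\varepsilon_{ti}\|,\|\varepsilon_{tj}\|)$, whose moments are bounded by (6). Assumption 5 gives
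$$c\le\mathbb E(\zeta_{tij}^2N^2)\le\mathbb E(\zeta_{tij}^{1/2}N^{7/2})\le(\mathbb E\zeta_{tij})^{1/2}(\mathbb EN^7)^{1/2}.$$
So $\mathbb E\zeta_{tij}$ is bounded away from zero. Taking $i=j$ shows that $v_i$ is too. By (4), Jensen's inequality, (A.5) and Lemma A.3(b), uniformly in $i,j$,
$$(\hat w_{ij}^2+\|\hat R_{ij}\|_{\mathcal S}^2)^{1/4}\ge\frac1n\sum_t\min(\|\hat\varepsilon_{ti}\|,\|\hat\varepsilon_{tj}\|)\ge\frac1n\sum_t(\zeta_{tij}-d_t)\ge c-o_p(1).$$
Hence there are constants $c_1,C_1$, not depending on $\dot C$, such that with probability tending to one
$$\hat w_{ij}^2+\|\hat R_{ij}\|_{\mathcal S}^2\ge2c_1^2,\qquad \|\hat R_{ij}\|_{\mathcal S}\le C_1\max(\omega,\|\Sigma_{\varepsilon,ij}\|_{\mathcal S})\qquad\text{for all }i,j.$$

Let $\dot C\ge C_1/c_1$, and let $n$ be so large that $C_1\omega\le c_1$. There are two cases.

- If $\|\Sigma_{\varepsilon,ij}\|_{\mathcal S}\le\omega$, then $\hat w_{ij}\ge c_1$ and $\|\hat R_{ij}\|_{\mathcal S}\le\lambda\hat w_{ij}$. Hence $\hat R^{\mathcal A}_{ij}=0$.
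- Otherwise, $\|\hat R^{\mathcal A}_{ij}\|_{\mathcal S}\le C\|\hat R_{ij}\|_{\mathcal S}\le C\|\Sigma_{\varepsilon,ij}\|_{\mathcal S}$.

Together with (A.4), both cases give
$$\|\hat R^{\mathcal A}_{ij}-\Sigma_{\varepsilon,ij}\|_{\mathcal S}\le C\min(\kappa\omega,\|\Sigma_{\varepsilon,ij}\|_{\mathcal S})\le C(\kappa\omega)^{1-q}\|\Sigma_{\varepsilon,ij}\|_{\mathcal S}^q .$$
Sum over $i$, using $\|\Sigma_{\varepsilon,ij}\|_{\mathcal S}=\|\Sigma_{\varepsilon,ji}\|_{\mathcal S}$ and the lower bound on the $v_i$. This last step is the standard one for thresholding (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009; Cai and Liu, 2011). ∎

### A.4 Proof of Corollary 1

(i) We have $\kappa/\sqrt p\le\omega\le\varpi$. Also $\kappa=O(\mathcal M_\varepsilon)$, so $\kappa\sqrt{\log p/n}=O(\varpi)$. Thus $\kappa\omega=O(\varpi)$.

(ii) The factor $\kappa$ entered only through the upper bound on $\hat w_{ij}$, which is now $K$. In the lower bound, replace $c_1$ by $\min(c_1,K)$. ∎

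## B Counterexamples

Nothing in this appendix is used in Appendix A. We start from
$$y_{ti}=(f_t+\xi_{ti})\phi,\qquad \|\phi\|=1,$$
where all $f_t$ and $\xi_{ti}$ are independent $N(0,1)$ variables and $\phi$ is a fixed continuous function. Both models hold with $r=1$, and the two estimators coincide. With $q=0$ we have $s_p=\mathcal M_\varepsilon=1$. We use soft thresholding, $s_\lambda(Z)=(1-\lambda/\|Z\|_{\mathcal S})_+Z$, with any fixed $\dot C>0$.

**Example B.1 (the range of $p$).** Let $\log p/\sqrt n\to\infty$ and $\log p=o(n/\log n)$. All the assumptions of LQW's Theorems 4, 4′, 5 and 5′ hold.

Choose $i$ to maximize $|\xi_{1i}|$, so that $\xi_{1i}^2/(2\log p)\to1$ in probability. By (A.5), $\|\hat\varepsilon_{1i}\|=|\xi_{1i}|+o_p(1)$, and by Proposition 1, $\|\hat R_{ii}\|_{\mathcal S}=1+O_p(\omega)$. Keeping only the term $t=1$ in (4) gives $\hat w_{ii}\ge\log p/\sqrt n\ge\kappa/2$ with probability tending to one.

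Thresholding therefore moves $\hat R_{ii}$ by at least $c\min(1,\kappa\omega)$, while all other errors in this entry are $O_p(\omega)$. So both losses in Theorem 1 are at least $c\min(1,\kappa\omega)$ with probability tending to one, and neither is $O_p(\varpi)$. For $\log p\asymp n^{3/4}$, every rule satisfying (5) sets this entry to zero, and the estimators are inconsistent.

To obtain any prescribed $\mathcal M_\varepsilon>1$, add to $\varepsilon_{t1}$ a small multiple of an independent Gaussian AR(1) series times a function orthogonal to $\phi$. By continuity, a small enough multiple preserves the lower bound. Hence the rate $\varpi$ fails whenever $\log p/(\mathcal M_\varepsilon\sqrt n)\to\infty$ and $\varpi\to0$.

**Example B.2 (the norm in Assumption 5).** Let $p$ be even and $n=p^2$. Multiply $\xi_{ti}$ by $a\in(0,1]$ for $i\le p/2$, and choose $\phi$ with $\int\phi^4\ge a^{-4}$. Then $\|\Theta_{ij}\|_{\mathcal S}\ge1$, so the printed condition of LQW holds, as do their other assumptions. The loss does not depend on $\phi$ and is almost surely continuous at $a=0$. Since $a$ may decrease with $n$ as fast as we wish, it suffices to treat $a=0$.

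Let $\hat u$ be the leading unit eigenvector of the sample covariance of the scalar coefficients. The first $p/2$ residuals all equal $e_t\phi$, where
$$e_t=\Big(1-\hat u_1\sum_i\hat u_i\Big)f_t-\hat u_1\sum_{i>p/2}\hat u_i\xi_{ti}.$$
Proposition 1 gives $\max_i|p\hat u_i^2-1|=o_p(1)$. Since $p/n\to0$, the sample covariance of the Gaussian vectors $(f_t,\xi_t)$ is within $o_p(1)$ of the identity in operator norm. Hence
$$n^{-1}\sum_te_t^2\ge\{1-o_p(1)\}/(2p).$$
In (A.5) we now have $\mathbb Ed_t^4=O(p^{-2})$. So the weights in this block are $O_p(1/p)$, and thresholding changes its entries by $o_p(1/p)$. Summing over $p/2$ entries gives $\|\hat R^{\mathcal A}-\Sigma_\varepsilon\|_{\mathcal S,1}\ge1/4-o_p(1)$, although $\varpi s_p\to0$.

**Example B.3 (the joint law).** Replace $\xi_{t1}$ by $Sf_t$, where $S$ is one independent symmetric random sign. The factor and error processes each keep their laws, and they remain uncorrelated at all lags. With probability $1/2$ the first series vanishes identically. The $(1,1)$ entries of $\hat\Sigma_y$ and $\hat R^{\mathcal A}$ are then zero, whereas their targets have norms $2$ and $1$.
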